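\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\ReLU}{\mathrm{ReLU}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Exact Representation of Piecewise Linear Functions by ReLU Networks of Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every continuous piecewise linear function on a cube in $\IR^d$ is computed exactly by a fully-connected ReLU network of width $d+1$. Width $d$ is known to be insufficient even for approximation, so this determines the minimal width for exact representation in every dimension. The construction is geometric. We arrange the linear pieces in a stack of sheets, bend the domain so that all sheets become convex, and sweep through the stack by projections onto half-spaces. It follows that every polyhedral decision boundary occurs at width $d+1$. Finite element functions on uniform meshes are represented at this width with depth of optimal order, which lowers the depth for uniform $\varepsilon$-approximation of Lipschitz functions from $\varepsilon^{-(d+1)}$ to $\varepsilon^{-d}$. We also treat several outputs, and we show that the minimal width is $d+1$ for every non-decreasing, non-affine, continuous piecewise linear activation.
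\end{abstract}

\section{Introduction}

A fully-connected ReLU network is a composition
\begin{align}\label{eq:network}
F=L\circ T^{(N)}\circ\dots\circ T^{(1)},
\qquad
T^{(k)}(x)=\ReLU\bigl(A^{(k)}x+b^{(k)}\bigr)
\end{align}
where $L$ is affine and $\ReLU(u)=\max(u,0)$ acts on each component. Its \emph{depth} is $N$, and it has \emph{width} $w$ if no matrix $A^{(k)}$ has more than $w$ rows. The maps of this form are precisely the continuous piecewise linear (CPWL) maps \cite{arora}. A basic question about the architecture is how small the depth, or the width, can be made without losing any of these maps. For the depth, the answer was recently shown to be two \cite{brunck,zimmermann}. This paper answers the question for the width.

Let $Q=[0,1]^d$, and let $w(d,m)$ be the smallest $w$ such that every CPWL map $Q\to\IR^m$ coincides on $Q$ with a network of width $w$. Our main result is
\begin{align}
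\boxed{w(d,1)=d+1\qquad\text{for every } d\geq1}
\end{align}
Thus, on a bounded domain, any real-valued ReLU network can be replaced without error by one whose layers have a single neuron more than the input dimension.

The difficulty is one of storage. If $d$ neurons carry the input, the remaining neuron cannot hold both a partial sum and the next term, and the constructions that keep the input fail already for a simple saddle (Remark~\ref{rem:strings}). Our networks instead erase one input coordinate gradually while they accumulate the output. The key step is a change of coordinates after which this can be done for every CPWL function.

\paragraph{Contributions.}
We regard ReLU layers as projections, following Carlsson \cite{carlsson} and Vallin, Larsson and Larson \cite{vallin23}, and obtain the following results on exact representation.
\begin{itemize}
\item Every CPWL map $Q\to\IR^m$ is a network of width $d+m$. For fixed dimensions, the depth is polynomial in the number of hyperplanes that separate the linear pieces. For $m=1$ the width is minimal (Theorems~\ref{thm:exact} and \ref{thm:minimal}).
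\item For several outputs we also have $m+1\leq w(d,m)\leq\max(2d+1,m)+1$. In particular, $w(d,m)=m+1$ whenever $m>2d$ (Theorem~\ref{thm:outputs}).
\item The minimal width for one output remains $d+1$ for every non-decreasing, non-affine CPWL activation. For the leaky ReLU the representation holds on all of $\IR^d$ (Theorem~\ref{thm:activations}).
\end{itemize}
Applying the construction to meshes and to binary classification, we further show that:
\begin{itemize}
\item Linear finite element functions on uniform meshes need at most five layers of width $d+1$ per simplex, and this order is optimal. Hence depth $O(\varepsilon^{-d})$ suffices to approximate a Lipschitz function uniformly at minimal width (Theorem~\ref{thm:fem} and Corollary~\ref{cor:rate}).
\item Every polyhedral decision boundary in $Q$, with any labelling of the regions, is generated exactly at width $d+1$ (Corollary~\ref{cor:boundaries}).
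\item A $C^2$ graph in $\IR^{d+1}$ is approximated to tolerance $\varepsilon$ by the decision boundary of a network of width $d+1$ and depth $O(\varepsilon^{-(d+1)/2})$. This halves the exponent obtained in \cite{vallin24} (Theorem~\ref{thm:graph}).
\end{itemize}

\paragraph{Previous Works.}
The closest earlier result is due to Hanin \cite{hanin}, who showed that on the cube width $d+3$ represents all CPWL functions, and width $d+1$ represents the convex ones. The first bound can be lowered to $d+2$ by writing the function as a maximum of minima of affine functions \cite{ovchinnikov} and storing a running minimum and a running maximum next to the input. For $d=1$, width two follows directly from the expansion in hinge functions. To our knowledge, it was not known whether width $d+1$ suffices for any $d\geq2$.

Approximation is better understood. Hanin and Sellke \cite{haninsellke} proved that $d+1$ is the minimal width for uniform approximation of real-valued functions, and that $d+m$ suffices for $m$ outputs. For Lipschitz functions and $d\geq2$ their depth is $O(\varepsilon^{-(d+1)})$. The obstruction at width $d$ is studied further in \cite{johnson,beise}. Hwang \cite{hwang} gave the upper bound $\max(2d+1,m)+1$, and Chu and Weinkove \cite{chu} showed that $d+m$ is necessary in certain dimensions. Our results turn both of these upper bounds into exact representations. At width $d+1$, depth $O(\varepsilon^{-d})$ was recently obtained in $L^p$ with $p<\infty$, where a small exceptional set can be ignored \cite{hernandez}. At width $2d+10$, Yarotsky \cite{yarotsky} reaches depth $O(\varepsilon^{-d/2})$ in the uniform norm, with parameters that depend discontinuously on the target. Finite element functions are represented by wide networks in \cite{he}.

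On the geometric side, \cite{vallin23} describes a layer as a projection onto a polyhedral cone followed by an affine map. That paper classifies the generic decision boundaries of one such layer and discusses deep networks qualitatively. The sequel \cite{vallin24} realizes projections onto half-spaces as layers, a fact we use, and approximates a graph by projecting it piece by piece. We also borrow three ideas from elsewhere. Our ordered sheets resemble the advancing fronts of tent-pitched space-time meshes \cite{ungor}. Making a CPWL function convex by adding hinge functions is a standard device, see \cite{brandenburg}. For the leaky ReLU we compute a quantity, use it, and undo the computation, as in \cite{benor}.

\paragraph{Outline.}
Section~\ref{sec:structure} decomposes a CPWL map along ordered sheets and shows that one shear makes all of them convex. Section~\ref{sec:networks} converts this structure into a network and determines the minimal width. Section~\ref{sec:applications} contains the applications to finite elements and decision boundaries. Section~\ref{sec:conclusion} closes with the questions that remain open.

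\section{The Geometric Structure of a Piecewise Linear Map}
\label{sec:structure}

Let $D\subseteq\IR^d$ be a convex polyhedron with non-empty interior, and let $\mcH$ be a finite set of hyperplanes. The \emph{cells} of $\mcH$ in $D$ are the closures of the connected components of $\operatorname{int}D\setminus\bigcup\mcH$. They are convex polyhedra that cover $D$. A map $f:D\to\IR^m$ is \emph{subordinate} to $\mcH$ if it is affine on each cell, and it is CPWL if it is subordinate to some $\mcH$. Such a map is continuous, since the cells are closed and finite in number. This is the usual notion, because a map that is affine on each member of a finite polyhedral subdivision is subordinate to the hyperplanes spanned by the facets.

We write $x=(s,t)$ with $s\in\IR^{d-1}$ and $t\in\IR$, and call the $t$-direction vertical. The \emph{base} $B$ is either $[0,1]^{d-1}$ or $\IR^{d-1}$. When $d=1$ it is a point, which we count as one cell.

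\subsection{Partition into Prisms}

\begin{definition}[Prism Partition]
Let $a_1,\dots,a_q$, $q\geq1$, be distinct affine functions on $\IR^{d-1}$. Consider finitely many hyperplanes in $\IR^{d-1}$ that meet $\operatorname{int}B$, called \emph{walls}, and call their cells in $B$ \emph{base cells}. Assume that no difference $a_i-a_k$, $i\neq k$, has a zero in the interior of a base cell. Let
\begin{align}
a_{(1)}(s)\leq\dots\leq a_{(q)}(s)
\end{align}
be the values $a_i(s)$ in increasing order, and put $a_{(0)}=-\infty$ and $a_{(q+1)}=+\infty$. The \emph{prisms} are the sets
\begin{align}
\bigl\{(s,t)\in P\times\IR : a_{(k)}(s)\leq t\leq a_{(k+1)}(s)\bigr\}
\end{align}
where $P$ is a base cell and $0\leq k\leq q$. If there are $p$ base cells, we say that the prisms form a \emph{prism partition of type $(p,q)$} of $B\times\IR$.
\end{definition}

The order of the $a_i$ is strict and constant in the interior of a base cell. Hence, on each base cell, every $a_{(k)}$ with $1\leq k\leq q$ equals one of the $a_i$. When the walls are inserted one at a time, each splits at least one cell, so their number $r$ satisfies $r\leq p-1$.

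\paragraph{The Induced Partition.}
Let $I$ be a compact interval or $\IR$, and let $f:B\times I\to\IR^m$ be subordinate to a set $\mcH$ of $h$ hyperplanes. Add to $\mcH$ the horizontal hyperplanes through the end points of $I$, or the hyperplane $t=0$ if $I=\IR$. Write the non-vertical members as graphs $t=a_i(s)$. As walls we take the projections of the vertical members and the hyperplanes $\{a_i=a_k\}$, keeping those that meet $\operatorname{int}B$. We call the result the prism partition \emph{induced} by $\mcH$.

No member of $\mcH$ meets the interior of a prism, so $f$ is affine on every prism in $B\times I$. If $I$ is compact, we extend $f$ to $B\times\IR$ by keeping it constant on the vertical rays above and below $B\times I$. The top and bottom of $P\times I$ are faces of prisms in $B\times I$, and therefore the extension is affine on all prisms.

There are at most $\binom{h+2}{2}$ walls, and $r$ hyperplanes in $\IR^{d-1}$ have at most $\sum_{i\leq d-1}\binom ri\leq(r+1)^{d-1}$ cells. The induced partition thus satisfies
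\begin{align}\label{eq:type}
q\leq h+2,\qquad p\leq(h+2)^{2d-2}
\end{align}

\subsection{Ordered Sheets}

Between the graphs of $a_{(k)}$ and $a_{(k+1)}$, the vertical slope of $f$ may vary from one base cell to another. We therefore move from one graph to the next in several steps, each of which crosses a single slope.

\begin{lem}[Sheet Structure]\label{lem:sheets}
For every prism partition of type $(p,q)$ there are functions $t_0\leq t_1\leq\dots\leq t_J$ on $B$, called sheets, with the following properties.
\begin{enumerate}
\item[(i)] On each base cell, each sheet equals one of $a_1,\dots,a_q$.
\item[(ii)] For each base cell $P$, exactly $q-1$ indices $j\geq1$ satisfy $t_j|_P\neq t_{j-1}|_P$.
\item[(iii)] Put $t_{-1}=-\infty$ and $t_{J+1}=+\infty$. If $f:B\times\IR\to\IR^m$ is affine on each prism, then there are vectors $c_0,\dots,c_{J+1}\in\IR^m$, depending linearly on $f$, such that
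\begin{align}\label{eq:slope}
\boxed{f(s,t')-f(s,t)=(t'-t)\,c_j}
\end{align}
whenever $s\in B$ and $t_{j-1}(s)\leq t\leq t'\leq t_j(s)$.
\end{enumerate}
\end{lem}

\begin{proof}
For $0\leq k\leq q$ let $O_k=\{s\in B:a_{(k)}(s)<a_{(k+1)}(s)\}$. For a base cell $P$, the set $O_k\cap P$ is convex and contains $\operatorname{int}P$. Hence $O_k$ has finitely many connected components, and each base cell meets exactly one of them.

For $1\leq k<q$ and a component $U$ of $O_k$, define
\begin{align}
\theta_{k,U}=
\begin{cases}
a_{(k+1)}-a_{(k)}&\text{on }U\\
0&\text{on }B\setminus U
\end{cases}
\end{align}
If $P$ meets $U$, then $\theta_{k,U}=a_{(k+1)}-a_{(k)}$ on all of $P$, since both sides vanish on $P\setminus O_k$. On the other base cells $\theta_{k,U}=0$. List the pairs $(k,U)$ as $(k_1,U_1),\dots,(k_J,U_J)$ with $k_1\leq\dots\leq k_J$, and set
\begin{align}
t_0=a_{(1)},\qquad t_j=t_{j-1}+\theta_{k_j,U_j}
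\end{align}
On a fixed base cell, this sequence moves from $a_{(k)}$ to $a_{(k+1)}$ once for each $k=1,\dots,q-1$ and is otherwise stationary. This proves (i) and (ii), and shows that $t_J=a_{(q)}$.

For $s\in O_k$, let $c(k,s)$ be the slope of $f(s,\cdot)$ between $a_{(k)}(s)$ and $a_{(k+1)}(s)$. It is constant on each of the finitely many relatively closed sets $O_k\cap P$ that cover $O_k$. Thus $c(k,\cdot)$ is continuous and takes finitely many values, so it is constant on each component of $O_k$. Since $O_0=O_q=B$ is connected, we can put $c_0=c(0,\cdot)$ and $c_{J+1}=c(q,\cdot)$. For $1\leq j\leq J$, let $c_j$ be the value of $c(k_j,\cdot)$ on $U_j$. If $t_{j-1}(s)<t_j(s)$, then $s\in U_j$ and these two numbers are $a_{(k_j)}(s)$ and $a_{(k_j+1)}(s)$. This gives \eqref{eq:slope}.
\end{proof}

\subsection{Bending the Sheets}

A layer can lift a point vertically onto a hyperplane. A sequence of layers can therefore lift it onto the graph of a maximum of affine functions, that is, onto a convex sheet. The sheets of Lemma~\ref{lem:sheets} need not be convex, but all their creases lie over the walls, and so they can be corrected simultaneously. Let $\lambda_1,\dots,\lambda_r$ be affine functions with unit gradients that vanish on the respective walls, and put
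\begin{align}
\Lambda(s)=\sum_{i=1}^r\ReLU(\lambda_i(s))
\end{align}

\begin{lem}[Convexification]\label{lem:convex}
Let $u:B\to\IR$ be affine on each base cell, with gradients of norm at most $M/2$. Then $u+M\Lambda$ is convex. In particular, on $B$ it is the maximum of the $p$ affine functions that represent it on the base cells.
\end{lem}

\begin{proof}
Consider an interior point of $B$ that lies on wall $i$ and on no other wall. The two affine pieces of $u$ at this point agree on the wall. Near the point, $u$ is therefore an affine function plus $\kappa\,\ReLU(\lambda_i)$, where $|\kappa|\leq M$. Since $\kappa+M\geq0$, the function $u+M\Lambda$ is convex near the point. For almost every pair of end points in $\operatorname{int}B$, the segment between them meets the walls only in such points. The function is convex along these segments, and by continuity along all segments. Finally, a convex function lies above each of its affine pieces.
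\end{proof}

Fix $M\geq2\max_i|\nabla a_i|$ and put $G=M\Lambda$. We define the \emph{bending map}
\begin{align}\label{eq:bend}
\boxed{(s,t)\longmapsto(s,z)=\bigl(s,\,t+G(s)\bigr)}
\end{align}
It carries the sheet $t_j$ to $\tau_j=t_j+G$. By Lemma~\ref{lem:sheets}(i) and Lemma~\ref{lem:convex}, all the bent sheets $\tau_0\leq\dots\leq\tau_J$ are convex. The map only translates each vertical line, so the slopes $c_j$ are unchanged.

\paragraph{An Example.}
Let $f(s,t)=\bigl||t|-|s|\bigr|$ on $\IR^2$. The sheets $-|s|\leq0\leq|s|$ separate the slopes $-1,1,-1,1$. Here the shear $z=t+|s|$ is enough, and it gives the convex sheets $0\leq|s|\leq2|s|$. Lifting $z$ onto them in turn, we get
\begin{align}
z_0=\max(z,0),\qquad z_1=\max(z_0,s,-s),\qquad z_2=\max(z_1,2s,-2s)
\end{align}
and
\begin{align}
f=(z_0-z)-(z_1-z_0)+(z_2-z_1)+(z_2-2|s|)
\end{align}
Each new height may overwrite the old one, as long as the increment is added to a running sum at the same moment. We will see that one layer of width three performs both operations for each affine function in the maxima.

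\section{Exact Representation by Narrow Networks}
\label{sec:networks}

\subsection{Layers as Projections onto Half-Spaces}

Let $\rho$ be an affine function on $\IR^w$ and let $v$ be a vector with $\nabla\rho\cdot v=1$. The map
\begin{align}\label{eq:projection}
\pi(X)=X+\ReLU(-\rho(X))\,v
\end{align}
fixes the half-space $\{\rho\geq0\}$ and moves all other points along $v$ to its boundary.

\begin{definition}[Projection Chain]
A \emph{projection chain} of length $N$ in $\IR^w$ is a composition of $N$ maps of the form \eqref{eq:projection} and any number of affine maps $\IR^w\to\IR^w$, in any order.
\end{definition}

The next lemma is a special case of the cone description in \cite{vallin23}, and appears in essentially this form in \cite{vallin24}.

\begin{lem}[Realization of Chains]\label{lem:chain}
On any bounded set, a projection chain of length $N$ in $\IR^w$ coincides with a network of width $w$ and depth $N$.
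\end{lem}

\begin{proof}
Consider one projection \eqref{eq:projection} and a bounded set $K$. Choose affine functions $\rho_2,\dots,\rho_w$ that are non-negative on $K$ and whose gradients form a basis of $v^\perp$. The affine map $A_b=(\rho,\rho_2,\dots,\rho_w)$ is invertible. We have $\rho\circ\pi=\ReLU(\rho)$, and on $K$ we have $\rho_i\circ\pi=\rho_i=\ReLU(\rho_i)$. Hence
\begin{align}
\pi=A_b^{-1}\circ\ReLU\circ A_b\qquad\text{on }K
\end{align}
Every map in a chain takes bounded sets to bounded sets. We can therefore rewrite each projection in this way and merge adjacent affine maps.
\end{proof}

\paragraph{Cuts.}
We work in $\IR^{d+m}$ with coordinates $(s,z,y)\in\IR^{d-1}\times\IR\times\IR^m$. For an affine function $\ell(s)$ and a vector $c\in\IR^m$, define the \emph{cut}
\begin{align}\label{eq:cut}
\boxed{\pi_{\ell,c}(s,z,y)=\bigl(s,\;z',\;y-(z'-z)c\bigr),\qquad z'=\max(z,\ell(s))}
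\end{align}
This is \eqref{eq:projection} with $\rho=z-\ell(s)$ and $v=(0,1,-c)$. Because the projection is oblique, the increment of $z$ is recorded in $y$ without any additional neuron.

\subsection{Sweeping through the Sheets}

\begin{lem}[Sweep]\label{lem:sweep}
Let $f:B\times\IR\to\IR^m$ be affine on each prism of a partition of type $(p,q)$, and let $G$ be as in \eqref{eq:bend}. There is a projection chain $S$ in $\IR^{d+m}$, of length at most $qp+(m+1)(p-1)$, such that
\begin{align}
\boxed{S\bigl(s,\;t+G(s),\;y_0\bigr)=\bigl(s,\;0,\;y_0+f(s,t)\bigr)}
\end{align}
for all $s\in B$, $t\in\IR$ and $y_0\in\IR^m$.
\end{lem}

\begin{proof}
Take $t_j$ and $c_j$ from Lemma~\ref{lem:sheets}. Let $\ell_{j,P}$ be the affine function that equals $\tau_j=t_j+G$ on the base cell $P$. Since $\tau_j$ is convex, we have $\ell_{j,P}\leq\tau_j$ on all of $B$.

The chain begins with rounds $j=0,\dots,J$. In round $0$ we apply the cut $\pi_{\ell_{0,P},c_0}$ for every base cell $P$. In round $j\geq1$ we apply $\pi_{\ell_{j,P},c_j}$ for those $P$ on which $t_j$ and $t_{j-1}$ differ. The order within a round is arbitrary. By Lemma~\ref{lem:sheets}(ii), there are $qp$ cuts in total.

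Fix $(s,t)$ and put $u_j=\max(t,t_j(s))$, so that $u_{-1}=t$. We claim that after round $j$
\begin{align}\label{eq:invariant}
z=u_j+G(s),\qquad y=y_0+f(s,t)-f(s,u_j)
\end{align}
For $j=-1$ this is the initial state. Assume that it holds for $j-1$, so that round $j$ starts from $z=\max(t+G(s),\tau_{j-1}(s))$, where $\tau_{-1}=-\infty$. The round replaces this number by its maximum with the values $\ell_{j,P}(s)$ of the cuts that are applied. These values and $\tau_{j-1}(s)$ are all at most $\tau_j(s)$. Moreover, one of them equals $\tau_j(s)$: if $P$ is a base cell containing $s$, then either its cut is applied or $\tau_{j-1}=\tau_j$ on $P$. The round therefore ends with
\begin{align}
z=\max\bigl(t+G(s),\tau_j(s)\bigr)=u_j+G(s)
\end{align}
All cuts in the round use the same vector, so $y$ changes by $-(u_j-u_{j-1})c_j$. Either $u_j=u_{j-1}$, or $t_{j-1}(s)\leq u_{j-1}<u_j=t_j(s)$ and \eqref{eq:slope} applies. In both cases the change equals $f(s,u_{j-1})-f(s,u_j)$. This proves \eqref{eq:invariant}.

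After the last round it remains to add $f(s,u_J)$ to $y$. Since $u_J\geq t_J(s)$, equation \eqref{eq:slope} gives
\begin{align}
f(s,u_J)=z\,c_{J+1}+g(s),\qquad g(s)=f(s,t_J(s))-\tau_J(s)\,c_{J+1}
\end{align}
We add $z\,c_{J+1}$ to $y$ by an affine map. The remaining term depends on $s$ only, so the coordinate $z$ is now free.

The components $g_i$ of $g$ are affine on each base cell. By Lemma~\ref{lem:convex}, for a large constant $M'$ each of the $m+1$ functions
\begin{align}
g_1+M'\Lambda,\quad\dots,\quad g_m+M'\Lambda,\quad M'\Lambda
\end{align}
is a maximum of $p$ affine functions on $B$. To compute such a maximum in $z$, we overwrite $z$ by the first affine function and apply $p-1$ cuts with $c=0$. We do this for the $m+1$ functions in turn, adding $g_i+M'\Lambda$ to $y_i$ and subtracting $M'\Lambda$ from every $y_i$. Finally we set $z=0$.
\end{proof}

\subsection{The Minimal Width}

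The bending map also needs a spare coordinate. It is applied before the sweep starts, and at that time $y$ is still unused.

\begin{thm}[Exact Representation]\label{thm:exact}
Let $f:Q\to\IR^m$ be subordinate to $h$ hyperplanes, and let $(p,q)$ be the type of the induced prism partition. Then the map $(s,t)\mapsto(s,f(s,t))$, and hence also $f$, coincides on $Q$ with a ReLU network of width $d+m$ and depth
\begin{align}\label{eq:depth}
\boxed{N\leq(q+m+2)\,p\leq(h+m+4)(h+2)^{2d-2}}
\end{align}
\end{thm}

\begin{proof}
Embed the input as $(s,z,y)=(s,t,0)$. For $i=1,\dots,r$, perform the updates
\begin{align}
y_1\leftarrow\lambda_i(s),\qquad y_1\leftarrow\ReLU(y_1),\qquad z\leftarrow z+My_1
\end{align}
and afterwards reset $y_1$ to zero. The middle update is a projection \eqref{eq:projection} and the others are affine. This is a chain of length $r\leq p-1$, and it produces $(s,t+G(s),0)$. The chain of Lemma~\ref{lem:sweep} maps this point to $(s,0,f(s,t))$. The total length is at most $qp+(m+2)(p-1)$, and Lemma~\ref{lem:chain} gives the network. The second inequality follows from \eqref{eq:type}.
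\end{proof}

After an affine change of variables the theorem applies to any cube, and thus to the restriction of a CPWL map on $\IR^d$ to any bounded set.

\begin{thm}[Minimal Width]\label{thm:minimal}
For every $d\geq1$,
\begin{align}
\boxed{w(d,1)=d+1}
\end{align}
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:exact}. The lower bound is known \cite{haninsellke,johnson}, and we recall an argument that works for every continuous non-decreasing activation $\sigma$. Let $F$ have width $d$, and pad its matrices with zeros to size $d\times d$. Replace $\sigma(u)$ by $\sigma(u)+\eta u$ and each $A^{(k)}$ by $A^{(k)}+\eta I_d$. For small $\eta>0$, all layers of the resulting network $F_\eta$ are homeomorphisms of $\IR^d$. Hence $F_\eta$ is constant or an open map, and its minimum over $Q$ is attained on $\partial Q$. As $\eta\to0$ we have $F_\eta\to F$ uniformly on $Q$, so
\begin{align}\label{eq:minprinciple}
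\min_QF=\min_{\partial Q}F
\end{align}
The CPWL function $\sum_i|x_i-\tfrac12|$ violates this identity.
\end{proof}

\begin{rem}[Max-Min Strings]\label{rem:strings}
The networks of width $d+1$ in \cite{hanin,haninsellke} keep $x$ and repeatedly replace the last neuron by its maximum or minimum with an affine function $\ell(x)$. Consider the last step that changes the function on $Q$. The output equals the corresponding $\ell$ on an open set and lies on one side of $\ell$ throughout $Q$. The saddle $|x_1-\frac12|-|x_2-\frac12|$ has no such piece, so these networks do not represent it at any depth.
\end{rem}

\begin{rem}[Unbounded Domains]\label{rem:unbounded}
For $d\geq2$ the cube cannot be replaced by $\IR^d$. The reason is close to the fact that an injective ReLU layer needs $2d$ neurons \cite{puthawala}. Choose $\delta=\delta(d)>0$ so small that $2d-1$ bands $\{|a\cdot x|\leq\delta|a|\}$, $a\neq0$, cannot cover the unit sphere. Suppose that the first layer has fewer than $2d$ neurons. Take a unit vector $x$ outside the bands of its non-zero rows, with the sign chosen so that at most $d-1$ rows have positive product with $x$. Take a unit vector $v$ orthogonal to those rows, with $v\cdot x\geq0$. For large $R$, the layer has the same value at $Rx$ and at $R(x+\delta v)$. Since $|x+\delta v|\geq\sqrt{1+\delta^2}$, the network cannot equal a polyhedral norm that is sufficiently close to the Euclidean norm.
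\end{rem}

\subsection{Several Outputs}

The network in Theorem~\ref{thm:exact} preserves $s$. With one spare neuron we can therefore overwrite any coordinate of a vector by an arbitrary CPWL function of that vector. For large $m$, repeating this operation is more economical than width $d+m$.

\begin{thm}[Width for Several Outputs]\label{thm:outputs}
For all $d,m\geq1$,
\begin{align}
\boxed{\max(d,m)+1\leq w(d,m)\leq\min\bigl\{d+m,\;\max(2d+1,m)+1\bigr\}}
\end{align}
In particular, $w(d,m)=m+1$ if $d=1$ or $m>2d$.
\end{thm}

\begin{proof}
The bounds $d+1\leq w(d,m)\leq d+m$ follow from Theorems~\ref{thm:exact} and \ref{thm:minimal}.

For the other upper bound, let $n=\max(2d+1,m)$ and let $f:Q\to\IR^m$ be CPWL. Given $\alpha_1,\dots,\alpha_n\in\IR^d$ and $\beta_1,\dots,\beta_n\in\IR^m$, define for $0\leq k\leq n$
\begin{align}
\Psi_k(x)=\bigl(\beta_1\cdot f(x),\dots,\beta_k\cdot f(x),\;\alpha_{k+1}\cdot x,\dots,\alpha_n\cdot x\bigr)
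\end{align}
We claim that for almost every choice of these vectors, and for all $k$,
\begin{align}\label{eq:determines}
\Psi_k(x)=\Psi_k(x')\quad\Longrightarrow\quad f(x)=f(x')
\end{align}
For a fixed pair with $f(x)\neq f(x')$, the equality on the left imposes $n$ non-trivial linear conditions on $n$ different vectors. The semialgebraic set of all $(x,x',\alpha,\beta)$ that violate \eqref{eq:determines} thus has dimension at most $2d+n(d+m)-n<n(d+m)$. Its projection to the space of $(\alpha,\beta)$ is a null set, which proves the claim. We fix a choice that satisfies \eqref{eq:determines} and for which the $\beta_i$ span $\IR^m$. Then $\Psi_0$ is linear, and $f$ is a linear function of $\Psi_n$.

For $k<n$, the set $\{(\Psi_k(x),\beta_{k+1}\cdot f(x)):x\in Q\}$ is a finite union of polytopes, and by \eqref{eq:determines} it projects injectively to the first $n$ coordinates. It is therefore the graph of a function $g$ that is affine on each of finitely many polytopes with union $\Psi_k(Q)$. Triangulate a cube containing these polytopes so that each of them is a subcomplex. We extend $g$ to the cube by linear interpolation, with the value zero at the vertices outside $\Psi_k(Q)$. By Theorem~\ref{thm:exact}, a network of width $n+1$ replaces coordinate $k+1$ by $g$ and keeps the others. It maps $\Psi_k(x)$ to $\Psi_{k+1}(x)$. The composition of these $n$ networks gives $w(d,m)\leq n+1$.

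It remains to prove $w(d,m)\geq m+1$. Let $\gamma:[0,1]\to\IR^m$ be the polygonal path that runs at constant speed from the barycenter of an $m$-simplex to each vertex and back. Suppose that $x\mapsto\gamma(x_1)$ is a network of width $m$, and restrict it to the edge $x_2=\dots=x_d=0$. Since $\gamma$ is not affine, some neuron receives a negative input somewhere. Let $\Phi$ be the output of the last layer with such a neuron. One of its components $\Phi_i\geq0$ then vanishes on an interval. All later activations act as the identity, so $\gamma=E\circ\Phi$ for an affine map $E$. This map is onto $\IR^m$, and hence bijective, as $\Phi$ has at most $m$ components. Thus $\Phi_i=\mu\circ\gamma$ for a non-constant affine function $\mu$. Since $\mu\geq0$ at the vertices of the simplex, $\mu>0$ in its interior. It follows that $\Phi_i$ has only finitely many zeros, a contradiction.
\end{proof}

\begin{rem}[Further Sharp Cases]
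Chu and Weinkove \cite{chu} proved that ReLU networks of width $d+m-1$ are not dense in $C(Q,\IR^m)$ when $d\in\{2,3,4,7,8\}$ and $m\leq d$. Since the CPWL maps are dense, Theorem~\ref{thm:exact} gives $w(d,m)=d+m$ in these cases.
\end{rem}

\subsection{Other Activation Functions}

An invertible activation cannot erase a coordinate as the cuts do. On the other hand, its action can be undone, and the sheets can then be treated one at a time.

\begin{thm}[Monotone Activations]\label{thm:activations}
Replace $\ReLU$ in \eqref{eq:network} by an activation $\sigma$.
\begin{enumerate}
\item[(i)] If $\sigma(u)=\max(u,\alpha u)$ with a fixed $0<\alpha<1$, then every CPWL map $\IR^d\to\IR^m$ equals a network of width $d+m$ on all of $\IR^d$.
\item[(ii)] If $\sigma$ is CPWL, non-decreasing and not affine, then every CPWL map $Q\to\IR^m$ equals a network of width $d+m$ on $Q$.
\end{enumerate}
For $m=1$ the width is minimal in both cases.
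\end{thm}

\begin{proof}
(i) Let $\mcG$ be the group of transformations of $\IR^{d+m}$ generated by the invertible affine maps and the componentwise $\sigma$. The identity
\begin{align}\label{eq:leaky}
\sigma(-\sigma(u))=-\alpha u
\end{align}
expresses $\sigma^{-1}$ through $\sigma$, so every element of $\mcG$ is a network of width $d+m$.

Apply $\sigma$, negate all coordinates except $x_k$, apply $\sigma$ again, and divide all coordinates except $x_k$ by $-\alpha$. By \eqref{eq:leaky}, this changes only $x_k$, which becomes
\begin{align}
\sigma(\sigma(x_k))=\alpha^2x_k+(1-\alpha^2)\ReLU(x_k)
\end{align}
Now add a multiple of the new $x_k$ to another coordinate $x_i$, undo the change of $x_k$, and subtract the linear term from $x_i$. This shows that $\mcG$ contains the updates
\begin{align}\label{eq:shear}
x_i\leftarrow x_i+c\,\ReLU(x_k),\qquad i\neq k,\quad c\in\IR
\end{align}

We prove by induction on $k$ that $\mcG$ contains $x_i\leftarrow x_i+f(x_1,\dots,x_k)$ for every $i>k$ and every CPWL function $f$ on $\IR^k$. For $k=0$ this is a translation. For $k\geq1$, write $(x_1,\dots,x_k)=(s,t)$. Lemma~\ref{lem:sheets} with $B=\IR^{k-1}$ gives
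\begin{align}
f(s,t)=g(s)+c_0t+\sum_{j=0}^J(c_{j+1}-c_j)\,\ReLU\bigl(t-t_j(s)\bigr)
\end{align}
where $g(s)=f(s,t_0(s))-c_0t_0(s)$ and the $t_j$ are CPWL functions of $k-1$ variables. We add $g(s)$ to $x_i$ by the induction hypothesis, and $c_0t$ by a linear map. For each term of the sum, we subtract $t_j(s)$ from $x_k$ by the induction hypothesis, apply \eqref{eq:shear}, and restore $x_k$. This completes the induction. Taking $k=d$, we find that $(x,y)\mapsto(x,y+f(x))$ belongs to $\mcG$ for every CPWL map $f:\IR^d\to\IR^m$. Statement (i) follows by setting $y=0$.

(ii) Let $u_0$ be a break point of $\sigma$, and write its two one-sided slopes as $\kappa$ and $\alpha\kappa$, with $\kappa>0$ and $0\leq\alpha<1$. For $u$ in a bounded set and a small $\eta\neq0$ of suitable sign,
\begin{align}
\max(u,\alpha u)=\frac{\sigma(u_0+\eta u)-\sigma(u_0)}{\eta\kappa}
\end{align}
On $Q$, every network with activation $\max(u,\alpha u)$ is thus a $\sigma$-network of the same width. If $\alpha=0$ we use Theorem~\ref{thm:exact}. If $\alpha>0$ we use (i), after extending $f$ to $\IR^d$ by truncating each coordinate to $[0,1]$.

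Minimality follows from \eqref{eq:minprinciple}.
\end{proof}

\section{Application to Finite Elements and Decision Boundaries}
\label{sec:applications}

We return to the ReLU activation and to a single output.

\subsection{Finite Element Functions}

The Kuhn triangulation of $Q$ with spacing $1/n$ consists of the cells of the hyperplanes $nx_i=k$ and $n(x_i-x_j)=k$, where $i\neq j$ and $k\in\IZ$. It has $d!\,n^d$ simplices and $(n+1)^d$ vertices. Let $V_n$ be the space of functions that are affine on each simplex. For this mesh the passage to prisms causes no refinement, and the depth becomes proportional to the size of the mesh.

\begin{thm}[Optimal Depth at Minimal Width]\label{thm:fem}
Every $f\in V_n$ coincides on $Q$ with a network of width $d+1$ and depth
\begin{align}
\boxed{N\leq5\,d!\,n^d}
\end{align}
Conversely, for almost every $f\in V_n$, each network of width $d+1$ that represents $f$ satisfies $(N+1)(d+1)(d+2)\geq(n+1)^d$.
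\end{thm}

\begin{proof}
Let $\mcH$ consist of the mesh hyperplanes that meet $\operatorname{int}Q$. The affine functions of the induced partition are $k/n$ with $0\leq k\leq n$, and $s_i+k/n$ with $|k|<n$. Hence $q\leq2dn$. Two of these functions can agree only where $ns_i\in\IZ$ or $n(s_i-s_j)\in\IZ$ for some $i\neq j$. The base cells are therefore the Kuhn simplices of $[0,1]^{d-1}$, and $p=(d-1)!\,n^{d-1}$. By \eqref{eq:depth},
\begin{align}
N\leq(2dn+3)(d-1)!\,n^{d-1}\leq5\,d!\,n^d
\end{align}

After padding with zeros, the networks of width $d+1$ and depth $N$ form one family with at most $(N+1)(d+1)(d+2)$ parameters. Their values at the vertices are locally Lipschitz functions of the parameters. If there are fewer than $(n+1)^d$ parameters, these values fill a null set in $V_n\cong\IR^{(n+1)^d}$.
\end{proof}

\begin{cor}[Uniform Approximation]\label{cor:rate}
Let $f\in C(Q)$ have modulus of continuity $\omega_f$. For every $n\geq1$ there is a network $F$ of width $d+1$ and depth at most $5\,d!\,n^d$ such that
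\begin{align}
\sup_Q|F-f|\leq\omega_f\bigl(\sqrt d/n\bigr)
\end{align}
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:fem} to the interpolant of $f$ in $V_n$. Its value at $x$ is a convex combination of values of $f$ at vertices within distance $\sqrt d/n$ of $x$.
\end{proof}

\begin{rem}[Continuous Dependence]
The sheets and the bending map depend only on the mesh, while $c_j$ and $g$ in Lemma~\ref{lem:sweep} are linear in the nodal values. For a cut, the functions $\rho_2,\dots,\rho_w$ in Lemma~\ref{lem:chain} can be taken to be $s_1,\dots,s_{d-1}$ and $y+cz$, each shifted by a constant. When the nodal values range over a bounded set, these constants and $M'$ can be fixed, and all parameters depend continuously on $f$. By \cite{devore}, any method whose $W$ parameters depend continuously on $f$ has worst-case uniform error at least $c_dW^{-1/d}$ on the unit ball of $W^{1,\infty}(Q)$. Among such methods, the rate $N^{-1/d}$ for Lipschitz functions is therefore optimal.
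\end{rem}

\subsection{Decision Boundaries for Deep Networks}

A network $F$ classifies points by its sign, and its decision boundary is the zero set. According to \cite{vallin23}, a generic network with one layer of width $d$ has one of $d$ decision boundaries, up to affine equivalence. At width $d$, further layers never produce a bounded decision region, by \eqref{eq:minprinciple} applied to $\pm F$ on a large cube. With one more neuron, the only remaining restriction in $Q$ is that the boundary be polyhedral.

\begin{cor}[Polyhedral Decision Boundaries]\label{cor:boundaries}
Let $\Gamma\subseteq Q$ be a finite union of polytopes, and assign a sign to each connected component of $Q\setminus\Gamma$. There is a network $F$ of width $d+1$ that has the assigned signs and satisfies
\begin{align}
\boxed{\{x\in Q:F(x)=0\}=\Gamma}
\end{align}
\end{cor}

\begin{proof}
The set $Q\setminus\Gamma$ is a finite union of non-empty convex sets $\{x\in Q:\min_l\ell_{k,l}(x)>0\}$ with affine $\ell_{k,l}$. Each lies in one component, whose sign we denote by $\epsilon_k$. The function $\sum_k\epsilon_k\,\ReLU(\min_l\ell_{k,l})$ is CPWL and has the required signs and zero set. We apply Theorem~\ref{thm:exact} to it.
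\end{proof}

\paragraph{Width Equal to the Input Dimension.}
In \cite{vallin24}, the input is a point $(x,y)\in\IR^{d+1}$, the width is $d+1$, and the decision boundary approximates the graph of a $C^2$ function $\phi$ over a ball. The bounds there give depth $O(\varepsilon^{-(d+1)})$ for tolerance $\varepsilon$. In this setting no neuron is available for the bending map. The sweep, however, accepts any initial value of $y$, so we can interpolate $\phi$ on a mesh that is bent from the outset. We state the result for a bounded range of $y$.

\begin{thm}[Approximation of Graphs]\label{thm:graph}
Let $\phi\in C^2(\IR^d)$ and $R>0$. For every $0<\varepsilon\leq1$ there is a network $F:\IR^{d+1}\to\IR$ of width $d+1$ such that $F(x,y)=\hat\phi(x)-y$ on $Q\times[-R,R]$, where
\begin{align}
\boxed{\sup_Q|\hat\phi-\phi|\leq\varepsilon,\qquad N\leq C\varepsilon^{-(d+1)/2}}
\end{align}
The constant $C$ depends only on $d$ and $\phi$.
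\end{thm}

\begin{proof}
Take the walls of the Kuhn triangulation of $B=[0,1]^{d-1}$ with spacing $1/n$. There are at most $d^2n$ of them. With $M=2/n$, the function $G=M\Lambda$ has Lipschitz constant at most $2d^2$, and $0\leq G\leq2d^3$ on $B$.

Give $B\times[-2d^3,1]$ the Kuhn triangulation of the grid with spacing $1/n$ in $s$ and $1/n^2$ in $t$. Its non-vertical hyperplanes are
\begin{align}
t=\frac{k}{n^2}\qquad\text{and}\qquad t=\frac{s_i}{n}+\frac{k}{n^2},\qquad k\in\IZ
\end{align}
and we keep those that meet the interior of the box. As in Theorem~\ref{thm:fem}, the induced partition has exactly the chosen walls, so $p=(d-1)!\,n^{d-1}$ and $q=O(n^2)$. All its affine functions have gradients of norm at most $1/n=M/2$, so $G$ is admissible in \eqref{eq:bend}.

Let $f$ be the interpolant of $\phi(s,t+G(s))$ on this mesh, and put $\hat\phi(s,z)=f(s,z-G(s))$. The bending map is affine on each simplex and has Lipschitz constant at most $1+2d^2$. The bent simplices thus have diameter $O(1/n)$. They cover $Q$ and lie in a bounded set that is independent of $n$. On each of them $\hat\phi$ is the linear interpolant of $\phi$. By Taylor's formula, the interpolation error on a simplex of any shape is at most half the squared diameter times the supremum of $\|D^2\phi\|$ on the simplex. Hence $\sup_Q|\hat\phi-\phi|=O(n^{-2})$.

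By Lemma~\ref{lem:sweep}, the last coordinate of $S(s,z,-y)$ is $\hat\phi(s,z)-y$, where $S$ is a chain in $\IR^{d+1}$ of length $O(n^{d+1})$. We apply Lemma~\ref{lem:chain} and choose $n$ of order $\varepsilon^{-1/2}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

On a cube in $\IR^d$, ReLU networks of width $d+1$ compute the same real-valued functions as networks of unrestricted width, and no smaller width has this property. The proof rests on the fact that a single shear makes all the sheets of a piecewise linear function convex. Oblique projections onto half-spaces can then erase one coordinate while they integrate the function along it. The same construction yields all polyhedral decision boundaries, depth of optimal order for uniform finite element meshes, and improved depth bounds for approximating functions and hypersurfaces.

Three questions remain open. For $2\leq m\leq2d$, our bounds on $w(d,m)$ do not meet in general. For an arbitrary triangulation, our depth is polynomial in the number of simplices, and we do not know whether it can be made linear. Finally, we do not know whether a discontinuous choice of parameters can achieve the uniform rate $N^{-2/d}$ of \cite{yarotsky} at width $d+1$.

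\end{document}
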